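# On the Exact Complexity of the Discussion-based Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Blümel, Sauerwald, Skiba and Thimm recently proved that two arguments can be compared under the discussion-based semantics in polynomial time. We determine the exact complexity. Deciding whether one argument is at least as strong as another is **PL**-complete, and deciding whether they are equally strong is $\mathbf{C_=L}$-complete. Both results hold for planar frameworks of maximum degree three, even if these are required to be acyclic or required to be symmetric. We also classify both problems on every class of underlying graphs that is closed under topological minors. On such a class, they either keep their full complexity, are **L**-complete, are $\mathbf{TC}^0$-complete, or lie in $\mathbf{AC}^0$.

## 1 Introduction

An abstract argumentation framework (AAF) (Dung, 1995) is a directed graph whose vertices are arguments and whose edges are attacks. A *ranking-based semantics* orders the arguments by strength. One of the basic examples is the *discussion-based semantics* of Amgoud and Ben-Naim (2013). It counts the walks of each length that end in an argument, gives odd lengths a negative sign, and compares the resulting infinite sequences lexicographically.

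Blümel et al. (2026) studied the problems StrongerDis (is $a$ at least as strong as $b$?) and EquivDis (are $a$ and $b$ equally strong?). They placed both in **PTIME** by using the equivalence problem for automata over $\mathbb Q$, but gave no lower bounds. In this paper, we show that the two problems are complete for probabilistic logspace **PL** and exact counting logspace $\mathbf{C_=L}$, respectively. We then ask which restrictions on the graph make them easier.

Several upper bounds can be drawn from earlier work. Černý and Seppelt (2025) proved that equivalence of $\mathbb Q$-automata is $\mathbf{C_=L}$-complete. With the reduction of Blümel et al., this already puts EquivDis in $\mathbf{C_=L}$. It gives no hardness for the special automata in question and does not address the order of two arguments. On graphs of bounded treewidth, Balaji and Datta (2014) compute matrix powers in logarithmic space, from which a logspace comparison follows. Finally, the Cayley–Hamilton argument known for undirected graphs (see Fuhlbrück et al., 2024) shows that walks of length below $n$ suffice to compare two of $n$ arguments.

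Our main work therefore concerns lower bounds. The closest planar result is that the determinant remains **GapL**-complete on planar graphs (Datta et al., 2010). Walk counts, however, involve neither signs nor weights. In a symmetric framework, walks can moreover turn around, and a reduction to EquivDis has to balance the walks of *all* lengths at once. We handle both difficulties by interpolation, a technique that goes back to Valiant (1979). The interpolation is carried out inside a single planar graph, so the reductions are many-one.

Our contributions are as follows:

- **[Planar Path Counting]** Every **GapL** function is the difference of two path counts in a logspace-constructible, unweighted, planar acyclic graph of maximum degree three. (Section 5)
- **[Complexity of EqualWalkCount]** Deciding whether two vertices have the same number of walks of every length is $\mathbf{C_=L}$-hard on planar graphs of maximum degree three, both directed acyclic and undirected. (Section 6)
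- **[Complexity of Discussion-Based Semantics]** StrongerDis is **PL**-complete and EquivDis is $\mathbf{C_=L}$-complete. This remains true for acyclic, and for symmetric, planar AAFs of maximum degree three. (Theorem 7.1)
- **[Classification]** We determine the complexity of both problems on every class of underlying graphs that is closed under topological minors. (Theorem 7.2)

Sections 2 and 3 provide the background, and Section 4 restates the problems in terms of generating functions. Sections 5 to 7 contain the results listed above, and Section 8 concludes.

## 2 Background and Basic Notions

A function is in **#L** if it counts the accepting computations of a nondeterministic, polynomially time-bounded logspace machine. It is in **GapL** if it is the difference of two **#L** functions. The languages $\{\omega\mid f(\omega)>0\}$ with $f\in\mathbf{GapL}$ form the class **PL**, and the languages $\{\omega\mid f(\omega)=0\}$ form $\mathbf{C_=L}$ (Allender and Ogihara, 1996). Circuit classes are uniform, and

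$$\mathbf{AC}^0\subsetneq\mathbf{TC}^0\subseteq\mathbf L\subseteq\mathbf{NL}\subseteq\mathbf{C_=L}\subseteq\mathbf{PL}\subseteq\mathbf{NC}^2\subseteq\mathbf{PTIME}.$$

Hardness refers to logspace many-one reductions for **PL** and $\mathbf{C_=L}$, to $\mathbf{AC}^0$ many-one reductions for **L**, and to $\mathbf{AC}^0$ Turing reductions for $\mathbf{TC}^0$. Graphs are given by adjacency matrices. When a problem is restricted to a class of graphs, the input is promised to belong to that class.

The *underlying graph* of a directed graph is the simple graph obtained by forgetting directions and loops. Planarity and degrees refer to this graph, and *subcubic* means that all degrees are at most three. We write $P_k$ for the path on $k$ vertices and $2K_{1,k}$ for two disjoint stars with $k$ leaves each.

A class $\mathcal C$ of simple graphs is *closed under topological minors* if $H\in\mathcal C$ whenever a subdivision of $H$ is a subgraph of a member of $\mathcal C$. Examples are all minor-closed classes and, for each $d$, the graphs of maximum degree at most $d$.

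**Proposition 2.1.** *Let $\mathcal C$ be closed under topological minors. If $\mathcal C$ has unbounded treewidth, it contains all planar subcubic graphs. If $\mathcal C$ omits some path, it has bounded tree-depth, and hence bounded treewidth.*

The first statement combines two facts: excluding a planar minor bounds the treewidth (Robertson and Seymour, 1986), and subcubic minors are topological minors (Diestel, 2017, Section 1.7). For the second, see Nešetřil and Ossona de Mendez (2012, Chapter 6).

**Proposition 2.2** (Elberfeld et al., 2010, 2012). *Fix a monadic second-order formula $\psi(X,Y)$. Consider the task of computing, for a finite structure and all $i,j$, the number of pairs $(X,Y)$ that satisfy $\psi$ and have $|X|=i$ and $|Y|=j$. This task is solvable in logarithmic space on structures of bounded treewidth, and in $\mathbf{TC}^0$ on structures of bounded tree-depth.*

## 3 Abstract Argumentation

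An AAF is a pair $F=(A,R)$ with $A$ finite and $R\subseteq A\times A$. We call $F$ *acyclic* if it has no directed cycle, and *symmetric* if $R$ is symmetric and irreflexive. Symmetric AAFs are identified with simple undirected graphs.

Let $w_k(v)$ be the number of walks with $k$ edges that end in $v$. In particular, $w_0(v)=1$.

**Definition 3.1** (Amgoud and Ben-Naim, 2013; signs as in Blümel et al., 2026). The *discussion count* of $v$ is the sequence $\mathit{Dis}_k(v)=(-1)^kw_k(v)$ for $k\ge1$. We write $a\succeq b$ if the discussion count of $a$ is lexicographically at least that of $b$. We write $a\simeq b$ if the two are equal, and $a\succ b$ if $a\succeq b$ and $a\not\simeq b$.

**Example 3.2.** Let $A=\{a,b,c,d\}$ and $R=\{(c,a),(d,b),(d,d)\}$. The discussion count of $c$ is zero, and that of $a$ is $\langle-1,0,0,\dots\rangle$. Both $b$ and $d$ have $\langle-1,1,-1,\dots\rangle$. Hence $c\succ b\simeq d\succ a$.

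We study the following problems.

> **StrongerDis**
> **Input:** An AAF $F=(A,R)$ and $a,b\in A$.
> **Question:** Is $a\succeq b$?

> **EquivDis**
> **Input:** An AAF $F=(A,R)$ and $a,b\in A$.
> **Question:** Is $a\simeq b$?

## 4 Graph-Theoretical Perspective

Read as a graph problem, EquivDis asks whether $w_k(a)=w_k(b)$ for all $k$. Blümel et al. call this problem EqualWalkCount.

Let $G$ be a directed graph with $n$ vertices and adjacency matrix $M$, and put $W_v=\sum_{k\ge0}w_k(v)x^k$. If $W_a\ne W_b$, then the degree and the sign of the lowest term of $W_a-W_b$ determine which argument is stronger.

A classical formula describes this term by finite objects. A *$v$-configuration* is a set $X$ of edges that consists of a directed path ending in $v$ and some number $c(X)\ge0$ of directed cycles, all pairwise vertex-disjoint. The path may consist of $v$ alone, and loops count as cycles.

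**Proposition 4.1** (cf. Mason, 1956). *Let $Q_v=\sum_X(-1)^{c(X)}x^{|X|}$, where $X$ ranges over the $v$-configurations. Then $W_v=Q_v/\det(I-xM)$. In particular, $W_a-W_b$ and $Q_a-Q_b$ are both zero or have the same lowest term.*

*Proof.* The row vector $W=(W_v)_v$ satisfies $W(I-xM)=(1,\dots,1)$. By Cramer's rule, $W_v\det(I-xM)$ is the determinant of $I-xM$ with row $v$ replaced by ones. Expand this determinant over permutations. The permutation cycle through $v$ corresponds to a path with $\ell\ge0$ edges ending in $v$, and contributes $(-1)^\ell(-x)^\ell=x^\ell$. Each remaining vertex either contributes a diagonal $1$ or lies on a cycle of $G$. A cycle with $\ell$ edges contributes $(-1)^{\ell-1}(-x)^\ell=-x^\ell$. The last claim holds because $\det(I-xM)$ has constant term $1$. ∎

A configuration has at most $n-1$ edges. We thus recover the Cayley–Hamilton bound, which replaces the bound $2n-1$ of Blümel et al.

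**Corollary 4.2.** *If $W_a\neq W_b$, then $w_k(a)\ne w_k(b)$ for some $k\le n-1$.*

The last two vertices of a directed path show that this is optimal for every $n\ge2$.

**Example 4.3.** In Example 3.2, the $b$-configurations are $\emptyset$, $\{(d,b)\}$ and $\{(d,d)\}$, so $Q_b=1+x-x=1$. Similarly, $Q_a=1-x^2$. The difference $-x^2$ shows that $a$ and $b$ first differ at length two, where $b$ has one more walk.

## 5 Planar Networks and their Path Counts

Our reductions for **PL** and $\mathbf{C_=L}$ all start from the same kind of graph.

**Definition 5.1.** A *network* $N$ is a planar subcubic directed graph with layers $0,\dots,h$, where $h>0$ is even, such that every edge leads from one layer to the next. It has a vertex $s$ of degree one in layer $0$. It also has distinct vertices $t_+,t_-$ of degree at most two in layer $h$, both reachable from $s$. If $\pi_\pm$ is the number of directed paths from $s$ to $t_\pm$, we put $\operatorname{gap}(N)=\pi_+-\pi_-$.

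**Theorem 5.2.** *For every $f\in\mathbf{GapL}$, a network $N$ with $\operatorname{gap}(N)=f(\omega)$ can be computed from $\omega$ in logarithmic space.*

*Proof.* We use the familiar correspondence between products of elementary matrices and planar graphs (see Fomin and Zelevinsky, 2000). A *program* acts on a row of integer registers. It is a sequence of additions $r_i\leftarrow r_i+r_j$, subtractions $r_i\leftarrow r_i-r_j$, and resets $r_i\leftarrow0$, where always $|i-j|=1$.

*Step 1: a program for $f$.* Take the time-stamped configuration graphs of the two machines defining $f$, and give them a common source and sink. This yields a graph on $\{1,\dots,m\}$ whose edges $(i,j)$ satisfy $i<j$ and have weights $\pm1$. The value $f(\omega)$ is the sum, over all paths from $1$ to $m$, of the product of their weights. Start with registers $(1,0,\dots,0)$ and perform $r_j\leftarrow r_j\pm r_i$ for all edges $(i,j)$, in order of increasing $i$. At the end, $r_m=f(\omega)$.

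These operations can be simulated on neighbouring registers. The sequence

$$r_{k+1}\leftarrow r_{k+1}+r_k,\qquad r_k\leftarrow r_k-r_{k+1},\qquad r_{k+1}\leftarrow r_{k+1}+r_k$$

maps $(r_k,r_{k+1})$ to $(-r_{k+1},r_k)$. Applying it for $k=i,\dots,j-2$ moves the content of $r_i$ to $r_{j-1}$. We then perform $r_j\leftarrow r_j\pm r_{j-1}$ and undo the moves. Call the resulting program $\Pi$.

*Step 2: interpolation.* Let $D$ be the number of subtractions in $\Pi$. For an integer $t\ge0$, obtain $\Pi_t$ by replacing each subtraction with $t$ copies of the corresponding addition, which together perform $r_i\leftarrow r_i+tr_j$. Started on $(c,0,\dots,0)$, the program $\Pi_t$ ends with $r_m=c\,p(t)$. Here $p$ is a polynomial of degree at most $D$ with $p(-1)=f(\omega)$. Its $(D+1)$-st finite difference vanishes, so

$$f(\omega)=\sum_{t=0}^{D}(-1)^t\binom{D+1}{t+1}p(t).\tag{1}$$

*Step 3: a program without subtractions.* Let $q=\max(m,D+2)$. We use registers $r_{-q-1},\dots,r_{q+1}$, where initially $r_0=1$ and all others are zero. A value is *copied* to a neighbouring register by a reset followed by an addition. First copy $r_0$ step by step to $r_{q+1}$. Then do the following for every even $t\in\{0,\dots,D\}$.

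1. Set $(r_1,\dots,r_q)$ to $(1,0,\dots,0)$, using $r_0$.
2. Repeat $D+1$ times: perform $r_i\leftarrow r_i+r_{i-1}$ for $i=q,\dots,2$. Now $r_i=\binom{D+1}{i-1}$ for $1\le i\le q$.
3. Copy $r_{t+2}$ step by step to $r_1$, and reset $r_2,\dots,r_q$.
4. Run $\Pi_t$, copy $r_m$ step by step to $r_q$, and add $r_q$ to $r_{q+1}$.

Afterwards, run the mirror image of this procedure, including the initial copy, on the negative registers for the odd $t$. Both $r_{q+1}$ and $r_{-q-1}$ end up positive. By (1), their difference is $f(\omega)$.

*Step 4: the network.* Suppose this program has $\ell$ instructions, and put $h=2\ell$. The vertices are the points $(k,i)$ with $0\le k\le h$ and $|i|\le q+1$. Start with all edges $(k-1,i)\to(k,i)$. If instruction number $e$ resets $r_i$, delete the edge $(2e-1,i)\to(2e,i)$. If it adds $r_j$ to $r_i$, insert the edge $(2e-1,j)\to(2e,i)$.

There is at most one inserted edge between two consecutive layers, and it is a diagonal of a unit square. Hence the straight-line drawing is planar. Each vertex meets at most one inserted edge, which gives the degree bounds. By induction on $e$, the number of paths from $s=(0,0)$ to $(2e,i)$ is the content of $r_i$ after $e$ instructions. We take $t_\pm=(h,\pm(q+1))$.

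Each step writes its output by a fixed number of nested loops with polynomially bounded counters, so logarithmic space suffices. ∎

**Example 5.3.** Let $\Pi$ be $r_2\leftarrow r_2+r_1$; $r_1\leftarrow r_1-r_2$; $r_2\leftarrow r_2-r_1$. Started on $(1,0)$, it ends with $r_2=1$. Here $p(t)=1+t+t^2$, and (1) reads $1=(3p(0)+p(2))-3p(1)=10-9$.

## 6 Complexity of EqualWalkCount

We now turn a network into two vertices whose walk counts agree exactly when the gap is zero. For acyclic graphs this is direct.

**Lemma 6.1.** *From a network $N$ one can compute in logarithmic space a planar subcubic acyclic graph with vertices $a,b$ such that $w_{h+1}(a)-w_{h+1}(b)=-\operatorname{gap}(N)$, and $w_k(a)=w_k(b)$ for all $k\ne h+1$.*

*Proof.* Take two copies of $N$ with all edges reversed, and let $a$ and $b$ be the copies of $s$. Add a new vertex with an edge to $t_-$ in the first copy, and another new vertex with an edge to $t_+$ in the second. The walks to $a$ and to $b$ that avoid the new vertices correspond to each other. All remaining walks have length $h+1$. Of these, $\pi_-$ end in $a$ and $\pi_+$ end in $b$. ∎

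For undirected graphs, we first express the condition $\operatorname{gap}(N)=0$ as an identity of rational functions. We then build a graph that tests this identity.

### 6.1 Links and Monomials

For an undirected graph $K$ with adjacency matrix $M_K$, let

$$\phi(K)=\det(xI-M_K),\qquad \Gamma_K=(xI-M_K)^{-1}=\sum_{k\ge0}M_K^k\,x^{-k-1}.$$

The matrix $\Gamma_K$ is symmetric with entries in $\mathbb Q(x)$. The entry $\Gamma_K[u,v]$ is nonzero exactly when $u$ and $v$ lie in the same component. By Cramer's rule, $\Gamma_K[v,v]=\phi(K-v)/\phi(K)$. The sum

$$S_K(v)=\sum_u\Gamma_K[v,u]=\sum_{k\ge0}w_k(v)\,x^{-k-1}$$

records all walk counts of $v$. We write $e_v$ for the unit vector at $v$ and use two standard identities.

**Lemma 6.2.** *Let $Z$ be an induced subgraph of $K$ that is joined to $K-Z$ by a single edge $cz$, where $z\in Z$.*

*(a) For $u\notin Z$ and $v\in Z$, we have $\Gamma_K[u,v]=\Gamma_K[u,c]\,\Gamma_Z[z,v]$.*

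*(b) The restriction of $\Gamma_K$ to $K-Z$ is the inverse of $xI-M_{K-Z}-\Gamma_Z[z,z]\,e_ce_c^{\top}$.*

*Proof.* Let $\gamma=\Gamma_Ke_u$. The rows of $(xI-M_K)\gamma=e_u$ indexed by $Z$ read $(xI-M_Z)\gamma|_Z=\gamma[c]\,e_z$, which gives (a). Part (b) is the Schur complement formula. ∎

**Definition 6.3.** A *link* is a triple $X=(K,s,t)$, where $K$ is a planar undirected graph and the *terminals* $s,t$ lie in one component. We allow $s=t$. We require that $K$ is still subcubic after attaching one new leaf to $s$ and another to $t$. The *value* of $X$ is $\tau(X)=\Gamma_K[s,t]\ne0$. A *monomial* is an expression

$$\pm\,\tau(X_1)^{\pm1}\cdots\tau(X_k)^{\pm1},$$

given by its sign and the explicit list of its factors.

Products and quotients of monomials are monomials. Paths supply our interpolation nodes. Put $U_0=1$ and $U_k=\phi(P_k)$, so that $U_{k+1}=xU_k-U_{k-1}$. For $k\ge1$, let $y_k=U_{k-1}/U_k$. This is the diagonal entry of $\Gamma_{P_k}$ at an end of the path.

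**Lemma 6.4.** *The functions $U_k$, $y_k$, and $y_j-y_i$ for $i\ne j$ are monomials. In particular, the $y_k$ are nonzero and pairwise distinct.*

*Proof.* The path $P_k$ with its ends as terminals has value $1/U_k$, and $U_0=U_1/U_1$. Let $j>i\ge1$. By the recurrence, $U_{j-1}U_i-U_{i-1}U_j$ equals $U_{j-2}$ if $i=1$. If $i>1$, it is unchanged when both indices decrease by one. Hence $y_j-y_i=U_{j-i-1}/(U_iU_j)$. ∎

### 6.2 From Networks to Sums of Monomials

The next lemma will let us clear denominators without exceeding degree three.

**Lemma 6.5.** *Let $H$ be a planar subcubic graph, given with an ordering $v_1,\dots,v_q$ of its vertices in which each vertex has at most two earlier neighbours. Then $1/\phi(H)$ can be written as a sum of monomials in logarithmic space.*

*Proof.* Let $J_i$ be the subgraph induced by $v_1,\dots,v_i$, and let $g_i=\Gamma_{J_i}[v_i,v_i]=\phi(J_{i-1})/\phi(J_i)$. Then $g_1\cdots g_q=1/\phi(H)$.

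Join $v_i$ in $J_i$ to the first vertex of a new path $P_k$, and take the ends of this path as terminals. This is a link. By Lemma 6.2(b), its value is the $(1,k)$ entry of the inverse of $xI-M_{P_k}-g_ie_1e_1^\top$, which is

$$\frac1{U_k-g_iU_{k-1}}=\frac1{U_k\,(1-y_kg_i)}.$$

So $1-y_kg_i$ is a monomial. The polynomial $\prod_i(1-yg_i)$ in $y$ has degree $q$ and leading coefficient $(-1)^q/\phi(H)$. Lagrange interpolation over $\mathbb Q(x)$ gives

$$\frac{(-1)^q}{\phi(H)}=\sum_{k=1}^{q+1}\frac{\prod_{i=1}^q(1-y_kg_i)}{\prod_{1\le l\le q+1,\ l\ne k}(y_k-y_l)}.$$

By Lemma 6.4, every summand is a monomial. All factors can be listed with counters bounded by $q+1$. ∎

**Proposition 6.6.** *From a network $N$ one can compute in logarithmic space a list of monomials whose sum is zero if and only if $\operatorname{gap}(N)=0$.*

*Proof.* Regard $N$ as an undirected graph with $n$ vertices and $m$ edges. Let

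$$\Lambda=\sum_{uv\in E(N)}(e_u+e_v)(e_u+e_v)^\top.$$

Off the diagonal, $\Lambda$ is the adjacency matrix of $N$. One needs at least $h$ steps to get from layer $0$ to layer $h$, and with exactly $h$ steps every step has to advance. Thus $\Lambda^k[s,t_\pm]$ is $0$ for $k<h$ and $\pi_\pm$ for $k=h$. Consider

$$C(y)=\det(xI-y\Lambda)\cdot\Big((xI-y\Lambda)^{-1}[s,t_+]-(xI-y\Lambda)^{-1}[s,t_-]\Big).$$

As a difference of cofactors, $C$ is a polynomial in $y$ of degree less than $n$. Expanding the inverse as $\sum_ky^k\Lambda^kx^{-k-1}$ shows that $C(y)/y^h$ is a polynomial whose value at $y=0$ is $\operatorname{gap}(N)\,x^{n-h-1}$.

For $1\le j\le n$, obtain $H_j$ from $N$ by replacing each edge $uv$ with a new copy of $P_j$ whose first vertex is joined to both $u$ and $v$. The graph $H_j$ is planar and subcubic, and $X_j^\pm=(H_j,s,t_\pm)$ are links. Eliminating the new vertices from $xI-M_{H_j}$ leaves the Schur complement $xI-y_j\Lambda$. Therefore

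$$\phi(H_j)=U_j^m\det(xI-y_j\Lambda),\qquad C(y_j)=\frac{\phi(H_j)}{U_j^m}\big(\tau(X_j^+)-\tau(X_j^-)\big).$$

Let $H^{(j)}$ be the disjoint union of all $H_i$ with $i\ne j$. Interpolate $C(y)/y^h$ at $y_1,\dots,y_n$, evaluate at zero, and divide by $\prod_i\phi(H_i)$. This gives

$$\frac{\operatorname{gap}(N)\,x^{n-h-1}}{\prod_i\phi(H_i)}=\sum_{j=1}^n\Bigg(\prod_{i\ne j}\frac{y_i}{y_i-y_j}\Bigg)\frac{\tau(X_j^+)-\tau(X_j^-)}{y_j^h\,U_j^m}\cdot\frac1{\phi(H^{(j)})}.\tag{2}$$

Order the vertices of $H^{(j)}$ by listing first the copies of the vertices of $N$, which are pairwise nonadjacent. Then list each inserted path from its first vertex to its last. Every vertex has at most two earlier neighbours, so Lemma 6.5 applies to the last factor in (2). Multiplying out and using Lemma 6.4 turns the right-hand side into a sum of polynomially many monomials of polynomial size. Again, a fixed number of counters suffices to list them. ∎

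### 6.3 From Sums of Monomials to Walk Counts

Joining two links changes their values. We deal with this by using two copies of the *same* graph with different terminals, so that the unwanted factor cancels.

Let $Z_1,\dots,Z_4$ be disjoint planar subcubic graphs with vertices $z_i\in Z_i$ of degree at most two. Their *coupling* $J$ is obtained by adding two adjacent vertices $c,d$ and the edges $cz_1,cz_2,dz_3,dz_4$. It is subcubic, and it is planar because all new edges are bridges. Two applications of Lemma 6.2(a) give, for $u\in Z_i$ and $v\in Z_j$ with $i\le2<j$,

$$\Gamma_J[u,v]=\kappa\;\Gamma_{Z_i}[u,z_i]\;\Gamma_{Z_j}[z_j,v],\qquad\text{where }\kappa=\Gamma_J[c,d]\ne0.\tag{3}$$

To form sums, we use the tree from Schwenk's (1973) construction of cospectral trees.

**Example 6.7.** Let $T$ be the path $v_1\dots v_8$ with an extra leaf at $v_3$. Then

$$\phi(T-v_2)=x(x^7-6x^5+10x^3-4x)=(x^3-2x)(x^5-4x^3+2x)=\phi(T-v_5),$$

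so $\Gamma_T[v_2,v_2]=\Gamma_T[v_5,v_5]$. On the other hand, $w_3(v_2)=7$ and $w_3(v_5)=9$, so $S_T(v_2)\ne S_T(v_5)$. Both vertices have degree two.

**Proposition 6.8.** *From monomials $\lambda_1,\dots,\lambda_k$ one can compute in logarithmic space a planar subcubic undirected graph with vertices $a,b$ such that $W_a=W_b$ if and only if $\sum_j\lambda_j=0$.*

*Proof.* Write $\lambda_j=\varepsilon_j\mu_j$, where $\varepsilon_j=\pm1$ is the sign of the monomial.

*Step 1: products.* Say that a pair of links $(X,Y)$ *represents* $\tau(X)/\tau(Y)$. Exchanging the two links gives the inverse.

Given a link $(K,s,t)$, obtain $K'$ by attaching a leaf $c$ to $s$. Then $(K',c,t)$ and $(K',c,c)$ are links. By Lemma 6.2(a), they represent $\tau(K,s,t)$.

Given pairs $(X_1,Y_1)$ and $(X_2,Y_2)$, form the coupling $J$ of $X_1,Y_1,X_2,Y_2$. Use the second terminals of $X_1,Y_1$ and the first terminals of $X_2,Y_2$ as the vertices $z_i$. Let $X$ be $J$ with the first terminal of $X_1$ and the second terminal of $X_2$, and define $Y$ likewise from $Y_1$ and $Y_2$. These are links. By (3),

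$$\tau(X)=\kappa\,\tau(X_1)\tau(X_2),\qquad\tau(Y)=\kappa\,\tau(Y_1)\tau(Y_2).$$

So $(X,Y)$ represents the product. Multiplying along a balanced binary tree, we obtain a representation of every $\mu_j$.

*Step 2: one graph for all monomials.* A *fan* for an interval $B\subseteq\{1,\dots,k\}$ is a planar subcubic graph $K$ with distinct vertices $r$ (the root) and $o_j$ for $j\in B$ (the outputs), all of degree at most two, such that the following holds.

- There are disjoint induced copies $T_j$ of $T$ that contain neither the root nor any output. Each $T_j$ is joined to the rest of $K$ only by an edge from its vertex $v_2$ to $o_j$.
- There is a nonzero $\rho\in\mathbb Q(x)$ with $\Gamma_K[r,o_j]=\rho\,\mu_j$ for all $j\in B$.

For $B=\{j\}$, an edge $ro_j$ with $T_j$ attached is a fan.

For a larger interval, take fans $K_1,K_2$ for its two halves, with roots $r_1,r_2$ and factors $\rho_1,\rho_2$. If $j_i$ is the first index of half $i$, then $(K_i,r_i,o_{j_i})$ is a link and $\rho_i=\tau(K_i,r_i,o_{j_i})/\mu_{j_i}$. A fixed number of operations from Step 1 therefore yields a pair $(X,Y)$ representing $\rho_2/\rho_1$. That is,

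$$\tau(X)\,\rho_1=\tau(Y)\,\rho_2.\tag{4}$$

Let $J$ be the coupling of $X,Y$, at their second terminals, with fresh copies of $K_1,K_2$, at their roots. The new fan $K$ consists of two copies of $J$ and a new root $r$. Join $r$ to the first terminal of $X$ in the first copy, and to the first terminal of $Y$ in the second copy. As outputs and trees $T_j$, take those of the fresh $K_1$ in the first copy and those of the fresh $K_2$ in the second. By Lemma 6.2(a) and (3),

$$\Gamma_K[r,o_j]=\begin{cases}\Gamma_K[r,r]\,\kappa\,\tau(X)\,\rho_1\,\mu_j&\text{for $j$ in the first half,}\\ \Gamma_K[r,r]\,\kappa\,\tau(Y)\,\rho_2\,\mu_j&\text{for $j$ in the second half.}\end{cases}$$

By (4), the two nonzero factors in front of $\mu_j$ agree. The new edges are bridges, respect the degree bounds, and touch none of the chosen outputs and trees. Hence $K$ is a fan.

*Step 3: the sum.* Let $K$ be the fan for $\{1,\dots,k\}$. To *switch* $T_j$ means to move the end of its attaching edge from $v_2$ to $v_5$. This keeps the graph planar and subcubic. By Example 6.7 and Lemma 6.2(b), it changes no entry of $\Gamma_K$ between vertices outside $T_j$.

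Obtain $K^+$ by switching all $T_j$ with $\varepsilon_j=-1$, and obtain $K^-$ by switching all $T_j$ with $\varepsilon_j=+1$. Vertices outside the trees $T_j$ contribute equally to $S_{K^+}(r)$ and $S_{K^-}(r)$. By Lemma 6.2(a), a tree $T_j$ attached at $v\in\{v_2,v_5\}$ contributes $\rho\,\mu_j\,S_T(v)$. Consequently,

$$S_{K^+}(r)-S_{K^-}(r)=\rho\,\big(S_T(v_2)-S_T(v_5)\big)\sum_j\lambda_j .$$

The first two factors on the right are nonzero. We output the disjoint union of $K^+$ and $K^-$, with the two roots as $a$ and $b$.

*Step 4: resources.* Let $\ell$ be the input length. Each intermediate graph consists of a bounded number of copies of earlier graphs and a bounded number of new vertices and edges. Both recursions are balanced. Each merge of fans adds only a constant to the largest depth among the two fans and the representations of the $\mu_j$. The whole construction therefore has depth $O(\log\ell)$ and polynomial size.

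A vertex is named by $O(\log\ell)$ bits: a sequence of choices of a copy, followed by a new vertex or a vertex of an input link. New edges meet earlier graphs only in terminals, roots and first outputs. The name of such a vertex is found by following a single branch of the recursion. The same holds for testing whether a name is valid, or denotes an output or a vertex of a chosen tree $T_j$. Thus the vertices and edges can be listed in logarithmic space. No rational function is ever evaluated. ∎

**Theorem 6.9.** *EqualWalkCount is $\mathbf{C_=L}$-hard on planar subcubic directed acyclic graphs, and on planar subcubic undirected graphs.*

*Proof.* By Theorem 5.2, deciding $\operatorname{gap}(N)=0$ is $\mathbf{C_=L}$-hard. For acyclic graphs, apply Lemma 6.1. For undirected graphs, apply Propositions 6.6 and 6.8. ∎

## 7 Complexity of Discussion-Based Semantics

We can now determine the complexity of both problems.

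**Theorem 7.1.** *StrongerDis is $\mathbf{PL}$-complete and EquivDis is $\mathbf{C_=L}$-complete. Both statements remain true for planar subcubic acyclic AAFs, and for planar subcubic symmetric AAFs.*

*Proof. Membership.* Let $n=|A|$ and $B=2^{n^2}$, and define

$$\sigma=\sum_{k=1}^{n-1}(-1)^kB^{\,n-1-k}\big(w_k(a)-w_k(b)\big).$$

For $k<n$ we have $|w_k(a)-w_k(b)|\le n^k\le B-1$. The summands after position $k$ therefore have total absolute value less than $B^{n-1-k}$. Hence the first nonzero summand determines the sign of $\sigma$. By Corollary 4.2, $a\simeq b$ holds if and only if $\sigma=0$, and $a\succeq b$ holds if and only if $\sigma+1>0$.

A logspace machine produces $B^{n-1-k}w_k(v)$ accepting computations by guessing a walk of length $k$ backwards from $v$ and then making $n^2(n-1-k)$ free binary choices. Collecting the terms with positive and with negative sign shows that $\sigma\in\mathbf{GapL}$.

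*Hardness.* For EquivDis, this is Theorem 6.9. For StrongerDis, let $f\in\mathbf{GapL}$ and compute a network $N$ with $\operatorname{gap}(N)=2f(\omega)-1$. This number is nonzero, and it is positive exactly when $f(\omega)>0$. Since $h+1$ is odd, it suffices to construct $a,b$ with

$$w_k(a)=w_k(b)\ \text{ for }k\le h,\qquad w_{h+1}(a)-w_{h+1}(b)=-\operatorname{gap}(N).\tag{5}$$

In the acyclic case, Lemma 6.1 does so.

In the symmetric case, forget the directions in $N$. A *cap* is a copy of $K_4$ with one edge subdivided, attached to a vertex by an edge from the subdividing vertex. Attach caps until $s$ has degree two and every other vertex has degree three. The graph remains planar. Let $M$ be its adjacency matrix. Extending walks at their start gives

$$w_{k+1}(v)=\sum_u\deg(u)\,M^k[u,v]=3w_k(v)-M^k[s,v].$$

Assign each cap to the layer of the vertex it is attached to. No edge changes the layer by more than one, so $M^k[s,t_\pm]$ is $0$ for $k<h$ and $\pi_\pm$ for $k=h$. Induction on $k$ now gives (5) for $a=t_+$ and $b=t_-$. ∎

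The instances for StrongerDis contain no tie between $a$ and $b$, and $a\succ b$ is equivalent to $\sigma>0$. So deciding $a\succ b$ is **PL**-complete as well. Note also that all arguments of a regular symmetric AAF are equally strong, whereas the hard symmetric instances above are regular except at one vertex.

Next, we identify the restrictions that lower the complexity. By Proposition 2.1, exactly one of the following four cases applies to each class.

**Theorem 7.2.** *Let $\mathcal C$ be closed under topological minors. Restrict StrongerDis and EquivDis to AAFs whose underlying graph belongs to $\mathcal C$.*

*(a) If $\mathcal C$ has unbounded treewidth, then StrongerDis is $\mathbf{PL}$-complete and EquivDis is $\mathbf{C_=L}$-complete.*

*(b) If $\mathcal C$ has bounded treewidth and contains all paths, then both are $\mathbf L$-complete.*

*(c) If $\mathcal C$ omits some path and contains every $2K_{1,k}$, then both are $\mathbf{TC}^0$-complete.*

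*(d) If $\mathcal C$ omits some path and some $2K_{1,k}$, then both are in $\mathbf{AC}^0$.*

*The same classification holds for acyclic AAFs, and for symmetric AAFs.*

*Proof.* Part (a) follows from Theorem 7.1 and Proposition 2.1.

*Membership in (b) and (c).* We adapt the way in which Balaji and Datta (2014) count cycle covers. They use an auxiliary order to count the cycles. We obtain the signs without an order, so that the tree-depth stays bounded too.

Let $v\in\{a,b\}$. Encode $F$ as a structure with universe $A\uplus(A\times A)$. It has unary predicates for $A$, $R$ and $\{v\}$, and binary relations that connect each attack to its tail and to its head. Each pair is adjacent to nothing, to one argument, or to two arguments that are adjacent in the underlying graph. Hence bounded treewidth and bounded tree-depth are preserved.

Let $\psi(X,Y)$ say that $X$ is a $v$-configuration, and that $Y$ consists of edges on cycles of $X$ and meets every such cycle. These are conditions on degrees and connectivity, so they are expressible in monadic second-order logic. For a single cycle, the sum of $(-1)^{|Y|}$ over its nonempty edge sets $Y$ is $-1$. Thus

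$$Q_v=\sum_{(X,Y)\,\models\,\psi}(-1)^{|Y|}x^{|X|}.$$

Iterated addition and comparison of integers are in $\mathbf{TC}^0$. By Propositions 2.1 and 2.2, we can therefore test whether $Q_a=Q_b$, and otherwise find the lowest term of $Q_a-Q_b$, in **L** for (b) and in $\mathbf{TC}^0$ for (c). By Proposition 4.1, this answers both questions.

*Hardness in (b).* Given a directed path and distinct vertices $u,v$ on it, deciding whether $v$ precedes $u$ is **L**-complete (Etessami, 1997). Prepend a new first vertex, subdivide every edge once, and delete the edge leaving $v$ if there is one. Take two copies of the result, and in the second also delete the edge entering $u$. Let $a$ and $b$ be the two copies of $v$. For the symmetric version, add all reverse edges. The underlying graph is a disjoint union of paths and so belongs to $\mathcal C$.

If $v$ precedes $u$, then $a$ and $b$ are corresponding vertices of isomorphic components, so $a\simeq b$. Otherwise, they are the last vertices of paths with $p$ and $q$ edges, where $p>q$ and $q$ is even. In both versions, their walk counts agree up to length $q$, and $w_{q+1}(a)=w_{q+1}(b)+1$. Hence $b\succ a$. This is a reduction to both problems.

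*Hardness in (c).* Given two bit strings of length $k$, take two stars with centres $a$ and $b$, and keep the edges indicated by the ones of the respective string. Direct these edges towards the centres, or in both directions. If the strings contain $i$ and $j$ ones, then $a\succeq b$ is equivalent to $i\le j$, and $a\simeq b$ is equivalent to $i=j$. Majority is a disjunction of at most $k$ tests of either kind.

*Membership in (d).* Choose $k$ such that no member of $\mathcal C$ has $P_k$ or $2K_{1,k}$ as a subgraph. Two vertices of degree greater than $2k$ would give a copy of $2K_{1,k}$. So the underlying graph $G$ has at most one such vertex. Call it $z$, and put $z=a$ if there is none. The components of $G-z$ have bounded degree and no $P_k$, and hence bounded size.

Let $F_0$ be the subframework induced by $z$ and the components of $G-z$ that contain $a$ or $b$, with $a,b,z$ marked. Up to isomorphism, there are finitely many possibilities for $F_0$. Splitting each walk at its last visit to $z$, if any, gives

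$$W_a-W_b=\alpha+\beta\,W_z,$$

where the power series $\alpha=\sum_i\alpha_ix^i$ and $\beta=\sum_i\beta_ix^i$ depend only on $F_0$. Moreover, $W_z=1+dx+\cdots$, where $d$ is the number of attackers of $z$.

If $\beta=0$, then $F_0$ determines the answer. Otherwise, let $\beta_jx^j$ be the lowest term of $\beta$. The coefficients of $W_a-W_b$ up to degree $j$ depend only on $F_0$. The next coefficient is $\alpha_{j+1}+\beta_{j+1}+\beta_jd$, which for large $d$ is nonzero and has the sign of $\beta_j$. So there is a constant $d_0$, depending only on $\mathcal C$, such that $F_0$ determines the answer whenever $d>d_0$.

If $d\le d_0$, add to $F_0$ the at most $d_0$ components of $G-z$ that contain an attacker of $z$. The resulting induced subframework has bounded size and is not attacked from outside. It therefore contains all walks that end in $a$ or $b$, and it determines the answer.

The vertex $z$, the condition $d>d_0$, and the isomorphism types of these bounded subframeworks are all first-order definable. Hence both problems are in $\mathbf{AC}^0$. ∎

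**Example 7.3.** Planar graphs, and graphs of maximum degree at most $d$ for any $d\ge3$, fall under (a). Forests, outerplanar graphs, and graphs of maximum degree at most two fall under (b). In particular, the degree bound in Theorem 7.1 cannot be lowered for either problem unless $\mathbf L=\mathbf{C_=L}$. Graphs with a vertex cover of size at most two fall under (c), and those with a vertex cover of size at most one fall under (d).

## 8 Conclusion

We sharpened the polynomial-time results of Blümel et al. (2026) to completeness results: StrongerDis is **PL**-complete and EquivDis is $\mathbf{C_=L}$-complete. Both problems thus lie in $\mathbf{NC}^2$, and neither lies in **NL** unless $\mathbf{NL}=\mathbf{C_=L}$. Furthermore, StrongerDis has no logspace many-one reduction to EquivDis unless $\mathbf{PL}=\mathbf{C_=L}$. On classes closed under topological minors, unbounded treewidth preserves the full complexity, while bounded treewidth permits logarithmic space. Requiring acyclicity or symmetry leaves the classification unchanged.

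Two questions remain. Our classification does not cover classes that are closed only under induced subgraphs, such as the graphs of clique-width at most a fixed bound. Our proofs also rely on the linearity of walk counts, so they do not settle the complexity of the burden-based semantics (Amgoud and Ben-Naim, 2013), whose recurrence is nonlinear.
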